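# PAC Learning Using the Trigonometric Nadaraya-Watson Estimator Without a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributions of the input under which the trigonometric Nadaraya-Watson estimator can learn Hölder regressions are determined. They are exactly those that do not have both an atom and an absolutely continuous part. Drawing the degree $N$ with probability proportional to $1/N$ works for all of them. In contrast, every deterministic sequence of degrees $N_n\to\infty$, $N_n\le n$, fails for one of them. The proof rests on a distribution-free lower bound for the Fourier partial sums of a positive measure at typical points of that measure. The bound is optimal up to a logarithmic factor, and it yields sample sizes for fractal supports.

## 1 Introduction

Qiao, Rao and Protopopescu [8] studied the Nadaraya-Watson estimator based on an orthonormal system as a Probably Approximately Correct (PAC) learner. They assume that the input has a density which is bounded away from zero and has a uniformly convergent expansion, and they point out that PAC results are usually distribution-free. We ask how much must really be assumed about the input. We answer this for their first example, the trigonometric system.

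Let $(X,Y)$ take values in $\mathbb T\times[-1,1]$, where $\mathbb T=\mathbb R/\mathbb Z$. The distribution $\mu$ of $X$ is the *design*, and $g(x)=E(Y|X=x)$ is the *regression*. Write $e(u)=e^{2\pi iu}$ and $D_N(u)=\sum_{|l|\le N}e(lu)$. For an iid sample of size $n$, the estimator of degree $N$ is

$$g_{n,N}(x)=\frac{\sum_{i=1}^nY_iD_N(x-X_i)}{\sum_{i=1}^nD_N(x-X_i)},$$

with value $0$ where the denominator vanishes. We say that degrees $N_n$ *learn* $g$ if

$$P\big(|g_{n,N_n}(X)-g(X)|>\epsilon\big)\to0\quad\text{for every }\epsilon>0,$$

where $X$ is independent of the sample and the degree. After the estimator is truncated to $[-1,1]$, this is the PAC requirement under $L^1(\mu)$ cost, the weaker of the two costs in [8].

For suitable nonnegative kernels no assumption on $\mu$ is needed, by the theorems of Devroye and Wagner [1] and Spiegelman and Sacks [11]. The recent limit theory of Schafgans and Zinde-Walsh [10] for singular designs also uses nonnegative kernels. The results we know for orthogonal series ratios, such as [2, 8], assume a density. The difficulty is the denominator. It estimates the Fourier partial sum $S_N=D_N*\mu$, which can nearly vanish on a set of large $\mu$-measure.

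Several results say that the Fourier series of a singular measure is large. Its Abel means tend to infinity $\mu$-almost everywhere [12], and Poltoratski [7] proved that the ratio of the Cauchy transforms of $g\mu$ and $\mu$ recovers $g$. For partial sums, Olofsson [6] obtained growth results for measures on thin Cantor sets. Kozma and Olevskiĭ [4, Proposition 4] used the identity $\int S_N\,d\mu=\sum_{|l|\le N}|\hat\mu(l)|^2$, which shows that $S_N$ is large on average. A ratio estimator needs $|S_N|$ to be large at *most* points of $\mu$. We prove this, for every $\mu$, for most $N$ in the sense of logarithmic density. We also show that it is false for ordinary density.

Section 3 states this bound and derives the characterization of designs from it. Section 4 proves the bound. Section 5 shows that it is nearly optimal and that randomizing the degree is needed, and it gives a sample size estimate.

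## 2 Preliminaries

For $u\in\mathbb T$, $|u|$ is the distance to $0$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We write $\mu=f\,dx+\mu_s$ for the Lebesgue decomposition. The measure $\mu$ is *singular* if $f=0$ and *continuous* if it has no atoms. A function is *Hölder* if $|g(x)-g(y)|\le C_g|x-y|^\alpha$ on $\mathbb T$ for some $0<\alpha\le1$.

A random integer is *log-uniform* on $[T_1,T_2]$ if each integer $N$ in this interval has probability proportional to $1/N$. A set has *logarithmic density one* if its probability under the log-uniform law on $[1,T]$ tends to one. *Octave* $k$ consists of the integers $2^k\le N<2^{k+1}$.

We have $D_N(u)=\operatorname{Re}(\kappa(u)e(Nu))$ for $u\neq0$, where $\kappa(u)=1-i\cot\pi u$ satisfies

$$|\kappa(u)|\le\frac1{2|u|},\qquad|\kappa(u)-\kappa(v)|\le\frac{C|u-v|}{|u|^2}\quad\text{if }|u-v|\le\frac{|u|}2.\tag{2.1}$$

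The density is replaced by the following local quantities, defined for $t\ge1$ and integers $j\ge0$:

$$m_j(x)=\mu\{y:|y-x|\le2^{-j}\},\qquad\theta_j=2^jm_j,$$

$$\rho_t(x)=\int\frac{t\,d\mu(y)}{(1+t|x-y|)^2},\qquad p_j=\rho_{2^j}.$$

The function $\rho_t$ is comparable to the Poisson integral of $\mu$ at radius $1-1/t$. We use the following immediate facts without comment:

- $\theta_j\le4p_j$, $\rho_t\le t$ and $\int\rho_t\,dx\le2$.
- $\rho_t(x)\le4\rho_t(z)$ if $|x-z|\le1/t$.
- $r^{-1}\rho_t\le\rho_{rt}\le r\rho_t$ for $r\ge1$.

We also use three classical theorems. First, $\theta_j\to\infty$ $\mu_s$-almost everywhere [9, Chapter 7]. Second, if $\mu$ is continuous, the arithmetic means of $|\hat\mu(l)|^2$ tend to zero (Wiener). Third, for a finite signed measure $\nu$, the set $\{|D_N*\nu|>t\}$ has Lebesgue measure at most $C\|\nu\|/t$, uniformly in $N$ (Kolmogorov). For the last two see [12].

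**Lemma 1.** *Let $0\le i\le j$. If the part of $\operatorname{supp}\mu$ in each ball of radius $2^{-i}$ can be covered by $K$ closed arcs of length $2^{-j}$, then $\int(m_i/m_j)\,d\mu\le K$. In particular, for every $\mu$,*

$$\int\frac{\theta_i}{\theta_j}\,d\mu\le2,\qquad\int\frac{p_j}{\theta_j}\,d\mu\le16.$$

**Proof:** The integral of $1/m_j$ with respect to $\mu$ over an arc of length $2^{-j}$ is at most $1$. Hence

$$\int\frac{m_i}{m_j}\,d\mu=\int\!\!\int_{|x-y|\le2^{-i}}\frac{d\mu(x)}{m_j(x)}\,d\mu(y)\le K.$$

One can always take $K=2^{j-i+1}$. Splitting into dyadic shells gives $p_j\le4\sum_{i=0}^j2^{i-j}\theta_i$, and the last bound follows. □

The next lemma is a form of the classical minimum modulus estimate [5].

**Lemma 2.** *Let $h$ be entire, $h(0)=1$, and $|h|\le e^H$ on $|\zeta|\le4$. Then $h$ has at most $2H$ zeros in $|\zeta|<2$. If $|\zeta|\le1$ and $\zeta$ is at distance at least $r\in(0,1]$ from these zeros, then $|h(\zeta)|\ge e^{-2H}(r/3)^{2H}$.*

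**Proof:** The count follows from Jensen's formula. Let $B$ be the Blaschke product of these zeros for the disc $|\zeta|<2$. The function $H-\ln|h/B|$ is nonnegative and harmonic there, and is at most $H$ at $0$. By Harnack's inequality it is at most $3H$ on $|\zeta|\le1$. Each factor of $B$ has modulus at least $r/3$ at the given point. □

## 3 Main Result

**Theorem 3.** *For a probability measure $\mu$ on $\mathbb T$, the following are equivalent.*

*(a) $\mu$ is continuous or singular.*

*(b) There is a set $\Lambda$ of logarithmic density one such that every deterministic sequence $N_n\in\Lambda$ with $N_n\to\infty$ and $N_n=o(n)$ learns every Hölder regression under $\mu$.*

*(c) Whenever $T_n\to\infty$ and $T_n=o(n)$, degrees that are log-uniform on $[1,T_n]$ and independent of the sample learn every Hölder regression under $\mu$.*

*(d) Every $C^\infty$ function $g:\mathbb T\to[-1,1]$ is learned from the labels $Y=g(X)$ by some degrees, which may depend on $\mu$, $g$ and the sample.*

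The main ingredient is the following inequality, proved in Section 4.

**Theorem 4.** *Let $\lambda\ge2$, $T_1\ge1$ and $T_2\ge e^\lambda T_1$. Let $N$ be log-uniform on $[T_1,T_2]$ and independent of $X$. Then, for every design $\mu$,*

$$P\big(|S_N(X)|\le e^{-\lambda}\rho_N(X)\big)\le C\,\frac{\ln^3\lambda}{\lambda}.$$

**Proof of Theorem 3:** Put

$$U=\frac1n\sum_{i=1}^n(Y_i-g(x))D_N(x-X_i),\qquad V=\frac1n\sum_{i=1}^nD_N(x-X_i).$$

Then $g_{n,N}(x)-g(x)=U/V$ when $V\ne0$. For fixed $x$ and $N$ we have $EV=S_N(x)$ and

$$EU=B_N(x):=\int(g(y)-g(x))D_N(x-y)\,d\mu(y).$$

Since $|D_N(u)|\le CN/(1+N|u|)$, for $N$ in octave $k$ and $x\in\operatorname{supp}\mu$ we get

$$|B_N(x)|\le CC_g\sum_{j=0}^k2^{-j\alpha}\theta_j(x),\qquad\operatorname{Var}U+\operatorname{Var}V\le C\frac Nn\rho_N(x).\tag{3.1}$$

*(a) implies (b).* Let $R_N=\sqrt{\rho_N}+\sum_{j=0}^k(j+1)^{-2}\theta_j$. We claim that $R_N/\rho_N\to0$ in $\mu_s$-measure. Indeed, $\rho_N\ge\theta_k/8\to\infty$ $\mu_s$-almost everywhere, which disposes of $\sqrt{\rho_N}$ and of the terms $j<J$ for fixed $J$. By Lemma 1, the remaining terms divided by $\rho_N$ have $\mu$-integral at most $C/J$.

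For every $\epsilon>0$ and $\lambda\ge2$,

$$\mu_s\{R_N\ge\epsilon|S_N|\}\le\mu_s\{R_N\ge\epsilon e^{-\lambda}\rho_N\}+\mu\{|S_N|\le e^{-\lambda}\rho_N\}.$$

Theorem 4 therefore shows that the logarithmic means of $a_N=\int\min(1,R_N/|S_N|)\,d\mu_s$ tend to zero.

Set $b_N=\sum_{l\in\mathbb Z}2^{-|l|}|\hat\mu(N+l)|^2$ if $\mu$ is continuous, and $b_N=0$ otherwise. By Wiener's theorem the arithmetic, and hence the logarithmic, means of $b_N$ tend to zero. The usual diagonal argument gives a set $\Lambda$ of logarithmic density one along which $a_N+b_N\to0$. Let $N=N_n$ be as in (b).

By (3.1), the second moments of $U$ and $V-S_N(x)$ are $O(R_N(x)^2)$. As $a_N\to0$, we obtain $g_{n,N}(x)\to g(x)$ in measure with respect to the product of $\mu_s$ and the law of the sample. This settles the singular case.

If $\mu$ is continuous, we must also treat $f\,dx$. Since $b_N\to0$ and trigonometric polynomials are dense in $L^1(\mu)$,

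$$\int h(y)e(-Ny)\,d\mu(y)\to0\quad\text{for all }h\in L^1(\mu).\tag{3.2}$$

By Fubini's theorem, $y\mapsto(g(y)-g(x))\kappa(x-y)$ belongs to $L^1(\mu)$ for Lebesgue-almost every $x$. So $B_N\to0$ Lebesgue-almost everywhere.

Next write $\mu=Q\,dx+\mu|_\Gamma+\nu$, where $Q$ is a trigonometric polynomial, $\Gamma$ is a compact Lebesgue null set, and $\|f-Q\|_1$ and $\|\nu\|$ are arbitrarily small. By (3.2), $D_N*(\mu|_\Gamma)\to0$ off $\Gamma$. Kolmogorov's inequality for $\nu$ then shows that $S_N\to f$ in Lebesgue measure. Finally, the variance bound in (3.1) has Lebesgue integral $O(N/n)$. Thus $U\to0$ and $V\to f(x)>0$ in measure with respect to the product of $f\,dx$ and the law of the sample.

*(b) implies (c).* By (b), the maximum of the error probability over $N\in\Lambda\cap[\ln T_n,T_n]$ tends to zero. The random degree lies in this set with probability tending to one.

*(c) implies (d).* This is immediate.

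*(d) implies (a).* Suppose that $f\neq0$ and, after a rotation, that $\mu\{0\}=a>0$. Choose $u,r_0>0$ and a set $\Omega$ of Lebesgue measure $\beta>0$ on which $f\ge u$ and $|x|\ge r_0$. Choose $0<r<r_0/2$ with $\mu\{0<|y|\le r\}\le a\beta r_0/32$. Let $g$ be smooth and supported in $|y|\le r$, with $0\le g\le1$ and $g(0)=1$.

With probability tending to one, the empirical measure gives mass at least $a/2$ to $0$ and at most $a\beta r_0/16$ to $\{0<|y|\le r\}$. On this event, simultaneously for all $N$ and all $x\in\Omega$,

$$|U|\ge\frac a2\,|\sin((2N+1)\pi x)|-\frac{a\beta}{16}.$$

The sine has modulus at least $\beta/4$ outside a set of Lebesgue measure at most $\beta/4$. By Kolmogorov's inequality for the empirical measure, $0<|V|\le C/\beta$ outside another such set. Hence, for every $N$, we have $|g_{n,N}-g|\ge ca\beta^2$ on a set of $\mu$-measure at least $u\beta/2$. So (d) fails. □

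**Example 3.1:** The Cantor distribution satisfies (a). So does its mixture with any density, and so does its mixture with any discrete distribution. The uniform distribution contaminated by one point mass, however small, does not.

**Remark 3.1:** The proof gives a statement about Fourier series alone. For every singular probability measure $\mu$ there is a set of logarithmic density one along which $|S_N|\to\infty$ in $\mu$-measure. Along the same set, $D_N*(g\mu)/S_N\to g$ in $\mu$-measure for every Hölder $g$.

## 4 Small Denominators

Near a given point, distant mass contributes to $S_N$ approximately a sinusoid, whose amplitude we cannot control. We show that it can cancel the nearby mass only on very short arcs (Lemma 5). If $\mu$ charges such arcs, then it resembles an isolated atom at many of the following scales. At those scales, cancellation requires many such atoms to be in phase, which is rare for a random degree (Lemma 6). Averaging over scales in this way is familiar from fractal geometry, for example [3].

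In this section $M$ exceeds a sufficiently large absolute constant.

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Let $L\ge\ln M$ be an integer and $0<\delta\le\exp(-C_1L\ln M)$. For every $N$ in octave $k$,*

$$\mu\{|S_N|\le\delta p_k,\ \ m_{k+L}<M^{-2}m_k\}\le C/M.$$

**Proof:** Consider the dyadic arcs of length $2^{-k}$. By Lemma 1, those containing no point $z$ with $p_k(z)\le M\theta_k(z)$ have total mass at most $16/M$. Fix any other arc $I$ and such a point $z\in I$. Put

$$A=\int_{|y-z|>2^{-k}}\kappa(z-y)e(-Ny)\,d\mu(y).$$

For all $x\in\mathbb T$,

$$|S_N(x)-\operatorname{Re}(Ae(Nx))|\le C(1+2^k|x-z|)^2p_k(z).\tag{4.1}$$

To see this, let $d=2^{-k}+|x-z|$. Where $|y-z|\le2d$, both integrands are $O(2^k)$. Elsewhere they differ by at most $Cd/|y-z|^2$, by (2.1). Each of these bounds is at most $C(2^kd)^2$ times the kernel defining $p_k(z)$.

Let $F(w)=S_N(z+w/N)/p_k(z)$ and $a=|A|/p_k(z)$. The function $F$ is entire and real on the real axis, and $F(w)e(w)$ is bounded in the upper half-plane. Applying the maximum principle to $F(w)e(w)/(w+i)^2$, and using (4.1) and symmetry, we get

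$$|F(w)|\le C(1+a)(1+|w|)^2e^{2\pi|\operatorname{Im}w|}.\tag{4.2}$$

Let $q=\lceil\ln M\rceil$. We claim that some $w_0\in[-2q,2q]$ satisfies

$$|F(w_0)|\ge(1+a)e^{-Cq}.\tag{4.3}$$

If $a$ exceeds a suitable absolute constant, take $w_0\in[0,1]$ where the sinusoid in (4.1) equals $|A|$. Otherwise $|F(w)|\le C(1+|w|)^2$ on the real axis, and we use

$$\psi(w)=\left(\frac{\sin(\pi w/2q)}{\pi w/2q}\right)^{2q}.$$

We have $0\le\psi\le1$ and $\psi\ge c$ on $[-2,2]$, and the Fourier transform of $\psi$ is supported in $[-1/2,1/2]$. Poisson summation gives

$$\int_{\mathbb R}F\psi\,dw=\frac N{p_k(z)}\int\sum_{l\in\mathbb Z}\psi(N(y-z+l))\,d\mu(y)\ge\frac{c\,\theta_k(z)}{p_k(z)}\ge\frac cM.$$

The range $|w|>2q$ contributes $O(q^2\pi^{-2q})=o(1/M)$ to the left side. Hence $|F(w_0)|\ge c/(qM)$ for some $|w_0|\le2q$, proving (4.3).

By (4.2) and (4.3), Lemma 2 applies to $h(\zeta)=F(w_0+4q\zeta)/F(w_0)$ with $H=Cq$. Points of $I$ correspond to $|w|\le2$, hence to $|\zeta|\le1$. Take $r=2^{-L}/(8q)$. Outside at most $Cq$ arcs of length $2^{-k-L}$, the points $x\in I$ satisfy

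$$|S_N(x)|\ge e^{-Cq}\left(\frac{2^{-L}}{24q}\right)^{Cq}p_k(z)>\delta p_k(x),$$

provided $C_1$ is large enough.

Let $I^*$ be the union of $I$ and its two neighbours. If an exceptional arc contains a point $x\in I$ with $m_{k+L}(x)<M^{-2}m_k(x)$, then its mass is at most $M^{-2}\mu(I^*)$. Summing over these arcs and over $I$ gives at most $Cq/M^2\le C/M$. □

From now on $M$ is a power of two and $\ell=16\log_2M$. For $k\ge\ell$, call $x\in\operatorname{supp}\mu$ *isolated at $k$* if

$$m_{k-\ell}(x)\le\tfrac54\,m_{k+4}(x).$$

**Lemma 6.** *If $k\ge\ell$ and $0<\delta\le M^{-5}$, then*

$$2^{-k}\sum_{N\text{ in octave }k}\mu\{x\text{ isolated at }k:\ |S_N(x)|\le\delta p_k(x)\}\le C/M.$$

**Proof:** Put $\eta=M^{-4}$ and $\gamma=M^{-2}$. Isolated points satisfy $\theta_{k-\ell}\le2M^{-16}\theta_k$. By Lemma 1, after discarding a set of mass at most $C/M$, we may consider only isolated points with

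$$p_k\le M\theta_k,\qquad p_{k-\ell}\le M^{-8}\theta_k=2^{-\ell/2}\theta_k.\tag{4.4}$$

Call such a point *bad for $N$* if $|S_N(x)|\le\eta\theta_k(x)$. It suffices to bound the average mass of the bad points.

*The nearby mass.* Let $W_N(x)=\int_{|y-x|\le2^{\ell-k}}D_N(x-y)\,d\mu(y)$. We have $|D_N|\le2N+1$ and $|D_{N+1}-D_N|\le2$. Also $D_N(u)\ge(2N+1)/\sqrt2$ for $|u|\le2^{-k-4}$. So isolation gives, for $N,N'$ in the octave,

$$\theta_k/2\le W_N\le5\theta_k,\qquad|W_N-W_{N'}|\le3|N-N'|2^{-k}\theta_k.\tag{4.5}$$

*The distant mass.* Let $j=j(x)$ be the largest integer in $[0,k-\ell]$ with $p_j(x)>2^{(j-k)/2}\theta_k(x)$. The integral of $|D_N(x-y)|$ over the shell $2^{-i-1}<|y-x|\le2^{-i}$ is at most $\theta_i(x)\le4p_i(x)$. If $j(x)$ does not exist, summing over shells gives $|S_N-W_N|\le CM^{-8}\theta_k$, and $x$ is never bad.

Otherwise $j<k-\ell$ by (4.4). Maximality of $j$ and $p_j\le2p_{j+1}$ give

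$$2^{(j-k)/2}\theta_k<p_j\le3\cdot2^{(j-k)/2}\theta_k,\qquad\sum_{i=j}^{k-\ell}p_i\le CM^{-8}\theta_k.\tag{4.6}$$

Let $I$ be the dyadic arc of length $\gamma2^{-j}$ containing $x$, and let $z$ be its centre. Define

$$\Theta=2^{(k-j)/2}p_j(z),\qquad A_N=\int_{|y-z|>2^{-j}}\kappa(z-y)e(-Ny)\,d\mu(y).$$

These depend on $x$ only through $(j,I)$. By (4.6), $c\Theta\le\theta_k(x)\le C\Theta$.

By (2.1), the region $|y-z|>2^{-j}$ contributes $\operatorname{Re}(A_Ne(Nx))+O(p_j(x))$ to $S_N(x)$. This region is disjoint from the one defining $W_N(x)$. The remaining $y$ satisfy $2^{\ell-k}<|y-x|\le2^{1-j}$ and contribute $O(\sum_{i=j}^{k-\ell}p_i(x))$. Therefore

$$S_N(x)=W_N(x)+\operatorname{Re}(A_Ne(Nx))+O(M^{-8}\Theta).\tag{4.7}$$

*Phases.* Divide the octave into blocks of $\eta2^k$ consecutive integers. Fix a block, with first element $N_0$. Partition the remaining points into cells according to $j$, $I$ and the integer $\nu=\lfloor W_{N_0}(x)/(\eta\Theta)\rfloor$. By (4.5), $c\le\nu\eta\le C$, so each pair $(j,I)$ has at most $C/\eta$ cells.

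Let $G$ be a cell, and let $G_N$ be its set of bad points for $N$ in the block. By (4.5) and (4.7),

$$\big|\nu\eta+\operatorname{Re}(A_Ne(Nx))/\Theta\big|\le C\eta\qquad(x\in G_N).$$

If $G_N$ is nonempty, this forces $|A_N|/\Theta\ge c$. It then confines $\cos(2\pi Nx+\arg A_N)$ to an interval of length $C\eta$. So $Nx \bmod 1$ lies in one of two arcs of length $C\sqrt\eta=C\gamma$, and

$$\mu(G_N)^2\le2(\mu\times\mu)\{(x,x')\in G^2:|N(x-x')|\le C\gamma\},\tag{4.8}$$

where $N(x-x')$ is taken in $\mathbb T$.

Pairs with $|x-x'|\le2^{\ell-k}$ have total mass at most $C\mu(G)2^{-k}\Theta$, by isolation. For any other pair in $G^2$, the distance $u=|x-x'|$ satisfies $u\le\gamma$ and $\eta2^ku\ge1$. As $N$ runs through the block, the real numbers $Nu$ come within $C\gamma$ of at most $C\eta2^ku$ integers. Each of these integers accounts for at most $C\gamma/u$ values of $N$. So the pair is counted in (4.8) for a fraction at most $C\gamma$ of the block.

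By the Cauchy-Schwarz inequality, the average of $\mu(G_N)$ over the block is at most

$$C\big(\gamma\mu(G)^2+\mu(G)2^{-k}\Theta\big)^{1/2}\le C\mu(G)/M+CM2^{-k}\Theta.$$

The first terms sum over the cells to at most $C/M$. For each $j$ we have $\sum_Ip_j(z)\le4\gamma^{-1}2^j\int p_j\,dx\le8\gamma^{-1}2^j$. So the second terms sum to at most

$$\frac{CM}{\eta\gamma}\sum_{j<k-\ell}2^{(j-k)/2}\le CM^7\,2^{-\ell/2}=C/M.$$

Averaging over the blocks completes the proof. □

**Proof of Theorem 4:** We may assume that $\lambda$ is large. Let $M$ be the power of two in $[\lambda,2\lambda)$, and put $\delta=2e^{-\lambda}$ and $L=\lfloor\lambda/(2C_1\ln M)\rfloor$. Both lemmas apply, and $e^{-\lambda}\rho_N\le\delta p_k$ in octave $k$.

Let $J\ge\lambda$ be the number of intervals $[2^k,2^{k+1})$ that meet $[T_1,T_2]$. Each integer in octave $k$ has probability at most $C2^{-k}/J$. Thus we may take $k$ uniform on these $J$ consecutive values, and $N$ uniform in octave $k$.

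Call $k$ *concentrated* for $x$ if $m_{k+L}(x)\ge M^{-2}m_k(x)$. Up to probability $C/M$, Lemmas 5 and 6 leave two possibilities. Either $k<\ell$, or $k\ge\ell$ is concentrated for $x$ and $x$ is not isolated at $k$. We count indices of the second kind for a fixed $x\in\operatorname{supp}\mu$.

Split the range of $k$ into at most $J/L+1$ intervals of at most $L$ indices each. In one interval, let $k_0$ be the first concentrated index, if there is one. All the others lie in $[k_0,k_0+L)$. Since $m_k(x)$ is nonincreasing in $k$, telescoping gives

$$\prod_{k=k_0+\ell}^{k_0+L-4}\frac{m_{k-\ell}}{m_{k+4}}\le\left(\frac{m_{k_0}}{m_{k_0+L}}\right)^{\ell+4}\le M^{2(\ell+4)}.$$

Every factor is at least $1$, and it exceeds $5/4$ when $x$ is not isolated at $k$. At most $\ell+4$ indices of $[k_0,k_0+L)$ are missing from the product. So each interval contains at most $C\ln^2M$ indices of the second kind. The probability in the theorem is therefore at most

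$$\frac CM+C\ln^2M\left(\frac1L+\frac1J\right)\le C\,\frac{\ln^3\lambda}\lambda.\qquad\square$$

## 5 Variations

We first show the limits of Theorem 4, Remark 3.1 and Theorem 3(c).

**Theorem 7.** *(i) For all $\lambda,T_1,T_2$ as in Theorem 4, some continuous $\mu$ makes the probability there at least $c/\lambda$.*

*(ii) For some singular continuous $\mu$, the set of $N$ with $\mu\{|S_N|\le1/N\}\ge1/8$ has positive upper density.*

*(iii) Let the degrees $N_n$ be independent of the sample. Suppose that $\limsup_nP(t_n\le N_n\le2t_n)>0$ for some $t_n\to\infty$ with $t_n\le n$. Then, under some singular continuous design, these degrees fail to learn $g=0$ from independent fair $\pm1$ labels.*

Part (iii) covers every deterministic sequence $N_n\to\infty$ with $N_n\le n$, including the powers of $n$ used in [8]. The proof uses generalized Riesz products. Cutting such a product between its spectral blocks is also the device of [4, Lemma 8].

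**Lemma 8.** *Let $d_r\ge8$ be integers, and let $L_r$ be positive multiples of $4$ with $L_{r+1}\ge4d_rL_r$. There is a continuous probability measure $\mu$ such that, for every $r\ge1$,*

$$\mu\{|S_N|\le C\rho_N/d_r\}\ge1/8\quad\text{whenever }5L_r/4\le N\le7L_r/4.$$

*If $d_r\to\infty$, then $\mu$ is singular.*

**Proof:** Let $K_d\ge0$ be the Fejér kernel, with coefficients $(1-|l|/d)_+$. Let $h_r$ be the convex combination of $K_{d_r}(x)$ and $K_{d_r}(x-1/2)$ for which $\hat h_r(1)=1/2$. Then $\hat h_r(2)=1-2/d_r$.

Put $Q_1=1$ and $Q_{r+1}(x)=Q_r(x)h_r(L_rx)$. By induction $\deg Q_r<L_r/4$. Hence $Q_r\,dx$ converges weakly to a probability measure $\mu$ with $\hat\mu(l)=\hat Q_r(l)$ for $|l|\le3L_r/4$. The averages of $\hat\mu(l)e(lx)$ over $L_r/4\le l\le3L_r/4$ vanish, and they tend to $\mu\{x\}$. So $\mu$ is continuous.

For $N$ in the stated window,

$$S_N=Q_r\,(1+\xi),\qquad\xi(x)=\cos2\pi L_rx.$$

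Also $0\le Q_r=(2K_{L_r/2}-K_{L_r/4})*\mu\le C\rho_N$. From the coefficients of $\mu$ we read off $\int\xi\,d\mu=1/2$ and $\int(1-\xi^2)\,d\mu=1/d_r$. Consequently

$$\mu\{\xi<0\}\ge\int\frac{\xi^2-\xi}2\,d\mu\ge\frac3{16},\qquad\mu\{1-\xi^2>16/d_r\}\le\frac1{16}.$$

Since $1+\xi\le1-\xi^2$ where $\xi<0$, the asserted bound follows.

If $d_r\to\infty$, the sets $\{1-\xi^2\le d_r^{-1/2}\}$ have $\mu$-measure tending to one and Lebesgue measure tending to zero. So $\mu$ is singular. □

**Proof of Theorem 7:** For (i), take $d_r=d=\lceil Ce^\lambda\rceil$ with $C$ large, and $L_r=4\lceil T_1/4\rceil(4d)^{r-1}$. The first window lies in $[T_1,7T_1]\subset[T_1,T_2]$, and at least $c\ln(T_2/T_1)/\lambda$ windows lie in $[T_1,T_2]$. Each of them has log-uniform probability at least $c/\ln(T_2/T_1)$.

For (ii), take $d_r\ge CL_r^2$ and use $\rho_N\le N$.

For (iii), note that for large $t$ three windows $[5L/4,7L/4]$, with $4\mid L$ and $t/2\le L\le2t$, cover $[t,2t]$. We can therefore choose $n_r\to\infty$, $L_r\le2n_r$ and $d_r=n_r^2$ as in Lemma 8, so that $N_{n_r}$ lies in the $r$th window with probability bounded away from zero.

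Fix $n=n_r$ and $N$ in that window, and let $k$ be the octave of $N$. By Lemmas 1 and 8, on a set of $\mu$-measure at least $1/16$ we have

$$|S_N(x)|\le C/n,\qquad\theta_{k+4}(x)\ge1/32.$$

For such $x$, put $Z_i=D_N(x-X_i)$ and $v=EZ_1^2$. The second inequality gives $v\ge cN$. Since $N\le4n$,

$$E\Big(\sum Y_iZ_i\Big)^2=nv,\qquad E\Big(\sum Y_iZ_i\Big)^4\le3(nv)^2+n(2N+1)^2v\le C(nv)^2.$$

By the Paley-Zygmund inequality, $|\sum Y_iZ_i|\ge\sqrt{nv/2}$ with probability at least an absolute constant $c_0>0$.

On the other hand, $E(\sum Z_i)^2\le nv+C\le Cnv$. So $|\sum Z_i|\le C\sqrt{nv}$ with probability at least $1-c_0/2$. This sum is almost surely nonzero, because $\mu$ is continuous and $D_N$ takes each value finitely often. Thus $|g_{n,N}(x)|\ge c$ with probability at least $c_0/2$. □

The sample size in Theorem 3 depends on $\mu$. It becomes explicit under the following condition on the support alone.

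**I.** For all $0\le i\le j$, the part of $\operatorname{supp}\mu$ in any ball of radius $2^{-i}$ can be covered by $A2^{s(j-i)}$ closed arcs of length $2^{-j}$, where $A\ge1$ and $s\ge0$.

**Theorem 9.** *Let $\mu$ satisfy condition **I**, and let $g$ be Hölder with exponent $\alpha<1-s$. Let $\lambda\ge2$ and $0<\epsilon\le1$. Draw $N$ log-uniformly on $[T,e^\lambda T]$, where $T=n^{1/(2\alpha+s)}$, independently of the sample. Then*

$$P\big(|g_{n,N}(X)-g(X)|>\epsilon\big)\le C\frac{\ln^3\lambda}\lambda\quad\text{for}\quad n\ge\left(\frac{C_2e^{2\lambda}}\epsilon\right)^{2+s/\alpha},$$

*where $C_2$ depends only on $A,s,\alpha$ and $C_g$.*

**Proof:** Lemma 1 gives $\int(\theta_j/\theta_k)\,d\mu\le A2^{-(1-s)(k-j)}$ for $j\le k$, and $\theta_0=1$. Insert this in (3.1), with $x=X$. For each $N$ in the stated range, with $C_3$ depending on the listed parameters,

$$E\,\frac{|U|+|V-S_N(X)|}{\rho_N(X)}\le C_3\left(N^{-\alpha}+\sqrt{N^s/n}\right)\le2C_3e^{\lambda/2}T^{-\alpha}.$$

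Take $C_2=4C_3$. By Markov's inequality, the fraction exceeds $\epsilon e^{-\lambda}/2$ with probability at most $e^{-\lambda/2}\le1/\lambda$. Outside this event and the event in Theorem 4, we have $V\ne0$ and $|U/V|\le\epsilon$. □

**Remark 5.1:** The exponent $2+s/\alpha$ is the familiar one for smoothness $\alpha$ in dimension $s$. Every distribution on the middle-thirds Cantor set satisfies condition **I** with $s=\ln2/\ln3$ and the same $A$.

## 6 Conclusions

For Hölder regressions and $L^1(\mu)$ cost, the truncated trigonometric Nadaraya-Watson estimator does not need a density. The only obstruction is an atom together with an absolutely continuous part. A log-uniform random degree covers all other designs at once, which no deterministic sequence $N_n\to\infty$ with $N_n\le n$ can do.

We have not determined whether the factor $\ln^3\lambda$ in Theorem 4 can be removed, or the weakest smoothness of $g$ for which Theorem 3 holds. The corresponding question for Daubechies wavelets would need a substitute for the analyticity used in Lemma 5.

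## References

1. L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8:231–239, 1980.
2. W. Greblicki and M. Pawlak. Fourier and Hermite series estimates of regression functions. *Annals of the Institute of Statistical Mathematics*, 37:443–454, 1985.
3. M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175:1001–1059, 2012.
4. G. Kozma and A. Olevskiĭ. Cantor uniqueness and multiplicity along subsequences. arXiv:1804.06902, 2018.
5. B. Ya. Levin. *Lectures on Entire Functions.* American Mathematical Society, 1996.
6. A. Olofsson. Continuous measures with large partial sums. *Algebra i Analiz*, 13(3):171–178, 2001.
7. A. G. Poltoratski. Boundary behavior of pseudocontinuable functions. *Algebra i Analiz*, 5(2):189–210, 1993.
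8. H. Qiao, N. S. V. Rao, and V. Protopopescu. PAC learning using Nadaraya-Watson estimator based on orthonormal systems. Report CONF-971067--1, Oak Ridge National Laboratory, 1997.
9. W. Rudin. *Real and Complex Analysis.* Third edition, McGraw-Hill, 1987.
10. M. Schafgans and V. Zinde-Walsh. Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750, 2026.
11. C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. *Annals of Statistics*, 8:240–246, 1980.
12. A. Zygmund. *Trigonometric Series: Volume I.* Cambridge University Press, 1959.
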